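# Necessary and sufficient conditions for convergence rates under association and identification of the covariance of the limit empirical process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S_n$ be the partial sums of a strictly stationary associated sequence, on which no moment or covariance condition is imposed, and let $b_n$ be regularly varying with index in $(0,1)$. We prove that $\limsup|S_n-n\mu|/b_n$ is almost surely finite if and only if $\sum_n n^{-1}\mathrm P(|S_n-n\mu|>Kb_n)$ converges for some $K$, and that it then equals the infimum of these $K$. For the same normalizations, a rate in probability is always a rate in mean. We also prove the converse of Newman's central limit theorem: if a subsequence of $(S_n-a_n)/\sqrt n$ is bounded in probability, then the variance is finite and the covariances are summable. The bounded law of the iterated logarithm has the same consequence. If $b_n$ has index $1/2$ and $(S_n-a_n)/b_n$ converges in distribution, the limit is normal. It follows that every finite-dimensional limit of the empirical process is Gaussian, with covariance given by the usual series. Whenever such a limit exists, the Henriques–Oliveira estimator of the series is strongly consistent, provided its truncation lag tends to infinity and is $O(n^\beta)$ for some $\beta<1/2$.

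**Keywords:** association, convergence rates, empirical process, converse limit theorems, stationarity.

**AMS Classification:** 60F05, 60F15, 62G20, 62G30.

## 1 Introduction, assumptions and definitions

Consider a strictly stationary sequence of real random variables $X_n$, $n\ge1$, with marginal distribution function $F$. Write $S_n=X_1+\dots+X_n$, let $F_n$ be the empirical distribution function, and let $Z_n(t)=\sqrt n\,(F_n(t)-F(t))$ be the empirical process. Following Esary *et al.* [10], the sequence is called associated if
$$\mathrm{Cov}\big(f(X_1,\dots,X_n),\,g(X_1,\dots,X_n)\big)\ge0$$
whenever $f$ and $g$ are coordinatewise nondecreasing and the covariance exists. The functions $\varphi_k(s,t)=\mathrm P(X_1\le s,X_{k+1}\le t)-F(s)F(t)$ are then nonnegative, so
$$\Gamma(s,t)=F(s\wedge t)-F(s)F(t)+\sum_{k=1}^\infty\big(\varphi_k(s,t)+\varphi_k(t,s)\big)\tag{1}$$
is well defined in $[0,\infty]$. The same holds for
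$$\sigma^2=\mathrm{Var}(X_1)+2\sum_{k=1}^\infty\mathrm{Cov}(X_1,X_{k+1}),$$
where we set $\sigma^2=\infty$ if $\mathrm EX_1^2=\infty$.

Newman [19] proved that if $\sigma^2<\infty$, then $(S_n-\mathrm ES_n)/\sqrt n$ converges in distribution to $N(0,\sigma^2)$. Newman and Wright [21] added the invariance principle. Convergence of $Z_n$ in the Skorohod space to a Gaussian process with covariance (1) was obtained, under polynomial decrease of the covariances, by Yu [26], Shao and Yu [24] and Louhichi [16]; see also Demichev [7]. The criterion of Morel and Suquet [18] for convergence in $L^2$ can be written as $\int\Gamma(t,t)\,dF(t)<\infty$.

To use such a limit in a test one must estimate $\Gamma$. For this purpose Henriques and Oliveira [11] considered
$$\widehat F_{k,n}(s,t)=\frac1{n-k}\sum_{i=1}^{n-k}I_{\{X_i\le s,\,X_{i+k}\le t\}},\qquad \widehat\varphi_{k,n}(s,t)=\widehat F_{k,n}(s,t)-F_n(s)F_n(t),$$
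and the truncated series
$$\sum_{k=1}^{q_n}\widehat\varphi_{k,n}(s,t).\tag{2}$$
From an exponential inequality and the Borel–Cantelli lemma they derived an almost sure rate for $\widehat F_{k,n}$ and the strong consistency of (2). Their hypothesis accommodates geometrically decreasing covariances, but not polynomially decreasing ones. For partial sums, almost sure rates and laws of the iterated logarithm are known under weaker covariance conditions; see, for example, Dabrowski [5] and Louhichi [17].

The rate results and central limit theorems just quoted start from an assumption on the covariances. This leaves two questions. What is actually necessary for a given rate of convergence? And is (1) always the right object to estimate, or could $Z_n$ have a limit, perhaps a non-Gaussian one, while the series diverges? We answer both, assuming only association and stationarity.

For a sequence $b_n$ that is regularly varying with index in $(0,1)$, and a real number $\mu$, put
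$$\Lambda=\inf\Big\{K>0:\ \sum_{n=1}^\infty\frac1n\,\mathrm P\big(|S_n-n\mu|>Kb_n\big)<\infty\Big\},\tag{3}$$
with $\inf\emptyset=\infty$. The results of Section 3 are the following.

- If $(S_n-a_n)/b_n$ is bounded in probability for some constants $a_n$, then $X_1$ is integrable and $\mathrm E|S_n-\mathrm ES_n|=O(b_n)$ (Theorem 1).
- The sequence $(S_n-n\mu)/b_n$ is almost surely bounded if and only if $\Lambda<\infty$, and then $\limsup|S_n-n\mu|/b_n=\Lambda$ almost surely (Theorem 2). Converses to the law of the iterated logarithm and to the Marcinkiewicz–Zygmund law follow (Corollary 1).
- Newman's condition $\sigma^2<\infty$ is necessary for $(S_n-a_n)/\sqrt n$ to be bounded in probability, even along a subsequence (Theorem 3).
- If $b_n$ has index $1/2$ and $(S_n-a_n)/b_n$ converges in distribution, then the limit is normal and the invariance principle holds (Theorem 4).

Theorems 5 and 6 apply these results to the Cramér–von Mises statistic and, at fixed arguments, to $Z_n$ and the estimators above. In particular, a rate $n^{-\beta}$ in probability for $F_n(t)$, with $0<\beta<1/2$, forces the Cesàro means of $\varphi_k(t,t)$ to be $O(n^{-\beta/(1-\beta)})$. Section 4 shows that this exponent is optimal, and that Theorem 2 fails for index $1$.

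For independent variables, the necessity of a finite variance in the central limit theorem with normalization $\sqrt n$ is classical. The converse to the law of the iterated logarithm is due to Strassen [25], and series like the one in (3) appear in Baum and Katz [1] and Kesten [14]. Weak dependence alone does not preserve such converses. If $\xi_n$ are Cauchy and $\eta_n$ are standard normal, all independent, then $\eta_n+\xi_n-\xi_{n-1}$ is 1-dependent and satisfies the central limit theorem, yet it has no mean. Related questions for Markov chains are treated by Brown *et al.* [3].

Under association, the closest earlier results known to us are the criterion of Morel and Suquet, the characterization of ergodicity by covariances (see Newman [20]), and the work on slowly varying $\mathrm{Var}(S_n)/n$. In that last situation Herrndorf [12] showed that $S_n$, normalized by its standard deviation, need not be asymptotically normal. Lewis [15] and Bulinski [4] characterized normality there by uniform integrability. It is also known that a sum of associated variables dominates the corresponding independent sum in the convex order (Denuit *et al.* [8]). That comparison concerns expectations, so it cannot be used as long as the sums are only controlled in probability. Lemma 4 below removes this obstacle, and Lemma 7 provides a converse to the Borel–Cantelli lemma that needs no second moments.

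**Assumptions**

**(A)** The sequence $X_n$, $n\ge1$, is strictly stationary and associated.

**(B)** The numbers $b_n>0$ are regularly varying with index $H\in(0,1)$, that is, $b_{\lfloor xn\rfloor}/b_n\to x^H$ for every $x>0$.

Our theorems are unaffected if $b_n$ is replaced by an asymptotically equivalent sequence, so we take $b_n$ nondecreasing. By Potter's bounds [2], for each $H'\in(H,1)$ there is a constant $c$ such that
$$b_N/b_n\le c\,(N/n)^{H'},\qquad 1\le n\le N.\tag{4}$$

## 2 Notation and preliminary results

The letter $c$ denotes positive constants that may change from line to line. For a random variable $U$ and $x\ge0$ we write
$$e(U,x)=\mathrm E(|U|-x)^+=\mathrm E(U-x)^++\mathrm E(-U-x)^+.$$
Let $\tau_M(x)=\max(-M,\min(x,M))$ and $S_n^M=\sum_{i\le n}\tau_M(X_i)$. When convenient, we extend $X_n$ to a stationary associated sequence indexed by $\mathbb Z$.

We use the following standard facts [10, 20]. Independent variables are associated. Functions of associated variables are associated if they are all nondecreasing or all nonincreasing. Association is preserved by convergence in distribution. Uncorrelated associated variables are independent.

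The first lemma is known. We include its short proof because we need it with first moments only.

**Lemma 1** (Denuit *et al.* [8]; Newman and Wright [22]) *Let $Y_1,\dots,Y_m$ be associated, integrable and centered, with partial sums $T_k$. Let $T_m^*$ be a sum of independent variables with the same marginal distributions. For $x\ge0$, $y>0$ and $k\le m$,*
$$e(T_m^*,x)\le e(T_m,x),\qquad e(T_k,x)\le e(T_m,x),\tag{5}$$
$$y\,\mathrm P\Big(\max_{k\le m}|T_k|>x+y\Big)\le e(T_m,x).\tag{6}$$
*In particular, $\mathrm E\max_{k\le m}T_k^2\le4\,\mathrm ET_m^2$.*

**Proof:** For every real $x$,
$$\mathrm E(U+V-x)^+=\int_{\mathbb R}\mathrm P(U>z,\,V>x-z)\,dz.$$
If $U,V$ are associated, this quantity does not increase when they are made independent. Induction gives $\mathrm E(T_m^*-x)^+\le\mathrm E(T_m-x)^+$. Taking $U=T_k$, $V=T_m-T_k$ and using Jensen's inequality gives $\mathrm E(T_k-x)^+\le\mathrm E(T_m-x)^+$.

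Next let $D_k=\{\max_{i\le k}T_i>x+y\}$, and let $\nu$ be the first index with $T_\nu>x+y$. Then
$$\mathrm E\big[(T_m-T_\nu)I_{D_m}\big]=\sum_{k<m}\mathrm E\big[Y_{k+1}I_{D_k}\big]\ge0,$$
so $y\,\mathrm P(D_m)\le\mathrm E[(T_m-x)I_{D_m}]\le\mathrm E(T_m-x)^+$. Adding the corresponding inequalities for $-Y_i$ proves (5) and (6). The last assertion follows by integrating (6) with $x=y$. ■

The next lemma says that if an associated sum is concentrated, so is each summand.

**Lemma 2** *Let $U,V$ be associated and $0<\varepsilon<1/6$. If $\mathrm P(a\le U+V\le a+w)\ge1-\varepsilon$, then some closed interval of length at most $w$ contains $U$ with probability at least $1-6\varepsilon$.*

**Proof:** Let $u_-$ and $u_+$ be quantiles of $U$ of orders $3\varepsilon$ and $1-3\varepsilon$, and let $v$ be a median of $V$. Then $\mathrm P(u_-\le U\le u_+)\ge1-6\varepsilon$. By association, each of the events $\{U\ge u_+,V\ge v\}$ and $\{U\le u_-,V\le v\}$ has probability at least $3\varepsilon/2$. Both therefore meet $\{a\le U+V\le a+w\}$. Hence $u_++v\le a+w$ and $u_-+v\ge a$, so $u_+-u_-\le w$. ■

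Combining this with the usual covariance argument for ergodicity [20] gives the following.

**Lemma 3** *Assume* (A). *Suppose that the sequence is ergodic, or that $(S_n-a_n)/n\to0$ in probability along a subsequence, for some constants $a_n$. Then $\mathrm{Var}(S_n^M)=o(n^2)$ for every $M$, and every power of the shift is ergodic.*

**Proof:** By the mean ergodic theorem $\mathrm{Var}(S_n^M/n)$ has a limit, which is zero in the ergodic case. In the other case, apply Lemma 2 to the associated pair $S_n^M/n$, $(S_n-S_n^M)/n$. Since $|S_n^M/n|\le M$, its variance tends to zero along the subsequence. So the limit is again zero.

Let $h:\mathbb R^r\to\mathbb R$ be Lipschitz with constant $L$ in each coordinate, and put
$$G=\sum_{j=0}^{m-1}h\big(\tau_M(X_{j\ell+1}),\dots,\tau_M(X_{j\ell+r})\big).$$
Both $rLS^M_{m\ell+r}+G$ and $rLS^M_{m\ell+r}-G$ are nondecreasing in the $X_i$. Their covariance is nonnegative, which means that $\mathrm{Var}(G)\le r^2L^2\mathrm{Var}(S^M_{m\ell+r})=o(m^2)$. Thus the ergodic averages for the $\ell$-th power of the shift converge to constants for a dense set of functions in $L^2$. That power is therefore ergodic. ■

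We can now bound expectations by quantiles. The quantiles of $S_n$ alone cannot do this, since they ignore rare events. An event that is rare in $n$ observations must, however, occur in a longer sample, and association prevents it from being cancelled there.

**Lemma 4** *Assume* (A) *and ergodicity. For each $n$, let $w_n$ be the length of a closed interval containing $S_n$ with probability at least $0.95$. If*
$$\widetilde w_n=\sum_{j=0}^\infty2^{-j}w_{2^jn}$$
*is finite, then $S_n$ is integrable and $\mathrm E|S_n-\mathrm ES_n|\le2\widetilde w_n$.*

**Proof:** Let $a$ be a median of $S_n$, let $B_i=S_{in}-S_{(i-1)n}$, and put
$$G_m=\sum_{i=1}^m(B_i-a)^+.$$
Both $G_m$ and $S_{mn}-G_m=\sum_{i\le m}\min(B_i,a)$ are nondecreasing in the $X_i$. By Lemma 2 there is a closed interval $J_j$ of length at most $w_{2^jn}$ with $\mathrm P(G_{2^j}\in J_j)\ge0.7$. Let $r_j$ be its right endpoint.

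Since $\mathrm P(G_1=0)\ge1/2$, we have $0\in J_0$, so $r_0\le w_n$. By stationarity, each of the three events
$$\{G_{2^j}\in J_j\},\qquad\{G_{2^{j+1}}-G_{2^j}\in J_j\},\qquad\{G_{2^{j+1}}\in J_{j+1}\}$$
has probability at least $0.7$, so they have a common point. Hence $J_{j+1}$ contains a number not exceeding $2r_j$, and
$$r_{j+1}\le2r_j+w_{2^{j+1}n}.$$
By induction $2^{-j}r_j\le\widetilde w_n$. Therefore $\mathrm P(2^{-j}G_{2^j}\le\widetilde w_n)\ge0.7$ for every $j$.

By Lemma 3 and the ergodic theorem for nonnegative variables, $G_m/m$ converges almost surely to $\mathrm E(S_n-a)^+$, finite or not. It follows that $\mathrm E(S_n-a)^+\le\widetilde w_n$. The same argument for $-X_i$ gives $\mathrm E(a-S_n)^+\le\widetilde w_n$, so $S_n$ is integrable. If $\mathrm ES_n\ge a$, then
$$\mathrm E|S_n-\mathrm ES_n|=2\,\mathrm E(S_n-\mathrm ES_n)^+\le2\widetilde w_n,$$
and the other case is symmetric. ■

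The next lemma transfers to associated sums the classical lower bound obtained from a single large summand.

**Lemma 5** *Assume* (A) *and $\mathrm EX_1=0$. If $N\ge mn$, $x\ge0$, $y>0$ and $y\ge4\,\mathrm E|S_N|$, then*
$$m\,e(S_n,x+y)\le2\,e(S_N,x).$$

**Proof:** Let $Y_1,\dots,Y_m$ be independent copies of $S_n$, with partial sums $T_k$. By (5), $e(T_m,z)\le e(S_N,z)$ for all $z\ge0$. The event
$$D_i=\Big\{|T_m-Y_i|\le y,\ \max_{k\ne i}|Y_k|\le y\Big\}$$
is independent of $Y_i$. By (6),
$$\mathrm P(D_i)=\mathrm P(D_m)\ge\mathrm P\Big(\max_{k\le m}|T_k|\le y/2\Big)\ge1-\frac{2\,\mathrm E|T_m|}y\ge\frac12.$$
The events $D_i\cap\{|Y_i|>x+y\}$ are disjoint, and on the $i$-th of them $|T_m|-x\ge|Y_i|-x-y$. Hence $e(T_m,x)\ge\frac m2\,e(S_n,x+y)$. ■

In the last two lemmas we assume (A), (B) and
$$\mathrm EX_1=0,\qquad\mathrm E|S_n|\le Ab_n\quad(n\ge1)\tag{7}$$
for a constant $A>0$. We fix $K>0$, $\theta>1$, and integers $n_j$ with
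$$\theta^j\le n_j<\theta^{j+1}\tag{8}$$
for all $j$ from some $j_0$ on. Sums over $j$ start at $j_0$. Put
$$\alpha_j=\mathrm E\Big(\frac{|S_{n_j}|}{b_{n_j}}-K\Big)^+,\qquad \pi_j=\mathrm E\min\Big\{1,\Big(\frac{|S_{n_j}|}{b_{n_j}}-K\Big)^+\Big\},$$
so that $\pi_j\le\alpha_j\le A$.

**Lemma 6** *There is a constant $c$ such that $\sum_{j\le J}\alpha_j\le c\big(1+\sum_{j\le J}\pi_j\big)$ for every $J$.*

**Proof:** For an integer $r\ge1$ let $m=\lfloor\theta^{r-1}\rfloor$, so that $mn_j\le n_{j+r}\le\theta^{r+1}n_j$. Since $H'<1$ in (4), we can fix $r$ so large that $b_{n_{j+r}}\le\frac m4b_{n_j}$ for all $j$.

Apply Lemma 5 with $n=n_j$, $N=n_{j+r}$, $x=Kb_N$ and $y=4Ab_N$. With $R=1+(K+4A)m/4$, this gives
$$\mathrm E\Big(\frac{|S_{n_j}|}{b_{n_j}}-R\Big)^+\le\frac{2b_N}{m\,b_{n_j}}\,\alpha_{j+r}\le\frac12\alpha_{j+r}.$$
Since $(z-K)^+\le R\min\{1,(z-K)^+\}+(z-R)^+$, we obtain $\alpha_j\le R\pi_j+\frac12\alpha_{j+r}$. Summing,
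$$\sum_{j\le J}\alpha_j\le R\sum_{j\le J}\pi_j+\frac12\sum_{j\le J}\alpha_j+\frac{rA}2,$$
which proves the lemma. ■

The following lemma uses the second moment method of Erdős and Rényi [9]. Averaging each exceedance over shifts of the sample allows us to bound the covariances by first moments.

**Lemma 7** *If $\limsup|S_n|/b_n\le L$ almost surely for a constant $L<K$, then $\sum_j\alpha_j<\infty$.*

**Proof:** Choose $\delta\in(0,1)$ with $L\big((1+\delta)^H+\delta^H\big)<K$. Let $d_j=\lceil\delta n_j\rceil$ and $\psi(z)=\min\{1,(z-K)^+\}$, and put
$$\Psi_j=\frac1{d_j}\sum_{t=0}^{d_j-1}\psi\Big(\frac{S_{t+n_j}-S_t}{b_{n_j}}\Big).$$
Let $\Psi_j'$ be the same quantity for the sequence $-X_n$, and let $N_J=\sum_{j\le J}(\Psi_j+\Psi_j')$. Then $\mathrm EN_J=\sum_{j\le J}\pi_j$.

Almost surely $\limsup_n\max_{k\le n}|S_k|/b_n\le L$. Moreover
$$\max_{t<d_j}|S_{t+n_j}-S_t|\le\max_{k\le n_j+d_j}|S_k|+\max_{k\le d_j}|S_k|.$$
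By the choice of $\delta$, almost surely $\Psi_j=\Psi_j'=0$ for all large $j$. Hence
$$\sup_JN_J<\infty\quad\text{a.s.}\tag{9}$$

We now bound the variance of $N_J$. Let $i\le j$. The variable $\Psi_i$ is a nondecreasing function of $X_1,\dots,X_{2n_i}$, with Lipschitz constant $1/b_{n_i}$ in each coordinate. Thus $S_{2n_i}/b_{n_i}-\Psi_i$ is nondecreasing, and association gives
$$\mathrm{Cov}(\Psi_i,\Psi_j)\le\frac1{b_{n_i}}\sum_{u=1}^{2n_i}\mathrm{Cov}(X_u,\Psi_j).\tag{10}$$
Let $\xi=\psi(S_{n_j}/b_{n_j})$. All the covariances $\mathrm{Cov}(X_v,\xi)$ are nonnegative. So, by stationarity, for $1\le u\le2n_j$,
$$\mathrm{Cov}(X_u,\Psi_j)=\frac1{d_j}\sum_{t=0}^{d_j-1}\mathrm{Cov}(X_{u-t},\xi)\le\frac1{\delta n_j}\,\mathrm{Cov}\Big(\sum_{-n_j<v\le2n_j}X_v,\ \xi\Big).$$
The last sum consists of three blocks distributed as $S_{n_j}$. Since $0\le\xi\le1$, each such block $B$ satisfies
$$\mathrm{Cov}(B,\xi)=\mathrm E(B\xi)\le Kb_{n_j}\mathrm E\xi+\mathrm E(B-Kb_{n_j})^+\le(K+1)\,b_{n_j}\alpha_j.$$
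Inserting this in (10) and using (4), we find
$$\mathrm{Cov}(\Psi_i,\Psi_j)\le\frac{6(K+1)}\delta\,\frac{n_i\,b_{n_j}}{n_j\,b_{n_i}}\,\alpha_j\le c\,\theta^{-(1-H')(j-i)}\alpha_j.$$
The same bound holds for the $\Psi_j'$. Summing over $i\le j\le J$ and applying Lemma 6,
$$\mathrm{Var}(N_J)\le2\,\mathrm{Var}\Big(\sum_{j\le J}\Psi_j\Big)+2\,\mathrm{Var}\Big(\sum_{j\le J}\Psi_j'\Big)\le c\sum_{j\le J}\alpha_j\le c\,(1+\mathrm EN_J).$$
If $\mathrm EN_J\to\infty$, Chebyshev's inequality would give $N_J\to\infty$ in probability, contradicting (9). So $\sum_j\pi_j<\infty$, and Lemma 6 concludes the proof. ■

## 3 Main results

We begin with rates in probability.

**Theorem 1** *Under* (A) *and* (B), *the following are equivalent.*

*(i) For some constants $a_n$, the sequence $(S_n-a_n)/b_n$ is bounded in probability.*

*(ii) $X_1$ is integrable and $\mathrm E|S_n-\mathrm ES_n|=O(b_n)$.*

*(iii) $X_1$ is integrable and, for some constant $c$, $\mathrm P(|S_n-\mathrm ES_n|>c\,b_{mn})\le2/m$ for all $m,n\ge1$.*

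*When these conditions hold, the sequence is ergodic and $(S_n-\mathrm ES_n)/b_n$ is bounded in $L^q$ for every $q<1/H$. If moreover $b_n=n^{1/p}$, then*
$$\mathrm P(|S_n-\mathrm ES_n|>x)\le c\,n\,x^{-p},\qquad n\ge1,\ x>0.\tag{11}$$

**Proof:** Assume (i). Since $b_n=o(n)$, Lemma 3 gives ergodicity. In Lemma 4 we may take $w_n=cb_n$, and then $\widetilde w_n=O(b_n)$ by (4). This proves (ii), the integrability of $X_1$ being the case $n=1$.

Assume (ii), and center the variables so that (7) holds. Lemma 5 with $N=mn$ and $x=0$ gives $e(S_n,4Ab_{mn})\le2Ab_{mn}/m$. Markov's inequality then gives (iii) with $c=5A$.

Finally, (iii) and (4) imply $\mathrm P(|S_n-\mathrm ES_n|>xb_n)\le c\,x^{-1/H'}$ for every $H'\in(H,1)$. This proves (i) and the moment bound. When $b_n=n^{1/p}$, inequality (4) also holds with $H'=1/p$, which gives (11). ■

The next theorem characterizes almost sure rates, including the exact constant. Besides $\Lambda$, defined in (3), we use
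$$\Lambda'=\inf\Big\{K>0:\ \sum_{n=1}^\infty\frac{e(S_n-n\mu,\,Kb_n)}{n\,b_n}<\infty\Big\}.\tag{12}$$

**Theorem 2** *Assume* (A) *and* (B), *and let $\mu\in\mathbb R$. Then $\Lambda=\Lambda'$. The sequence $(S_n-n\mu)/b_n$ is almost surely bounded if and only if $\Lambda<\infty$. In that case $\mathrm EX_1=\mu$ and*
$$\limsup_{n\to\infty}\frac{|S_n-n\mu|}{b_n}=\Lambda\qquad a.s.$$

**Proof:** Replacing $X_n$ by $X_n-\mu$, we take $\mu=0$. Markov's inequality gives $\Lambda\le\Lambda'$. We may suppose that $\Lambda<\infty$ or that $S_n/b_n$ is almost surely bounded, since otherwise there is nothing left to prove.

In both cases $S_n/b_n$ is bounded in probability. This is clear in the second case. In the first, let $K>\Lambda$ and $p_n=\mathrm P(|S_n|>Kb_n)$. For $n<m\le2n$, stationarity gives $\mathrm P(|S_n|>2Kb_{3n})\le p_m+p_{m+n}$. Averaging over $m$,
$$\mathrm P(|S_n|>2Kb_{3n})\le3\sum_{m>n}\frac{p_m}m\longrightarrow0.$$

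By Theorem 1 the sequence is ergodic and integrable. Its mean is zero because $S_n/n\to0$ in probability, so (7) holds. The variable $\limsup|S_n|/b_n$ is shift invariant, hence almost surely equal to a constant $L\in[0,\infty]$. It remains to prove $L\le\Lambda$ and $\Lambda'\le L$. For any integers satisfying (8), regular variation gives
$$b_{n_j}\le\theta^2b_n\qquad\text{for }n_{j-1}<n\le n_j\text{ and all large }j.\tag{13}$$

Let $K>\Lambda$ and $\theta>1$, and let $n_j$ minimize $p_n$ over $\theta^j\le n<\theta^{j+1}$. The sum of $1/n$ over this range tends to $\log\theta$, so $\sum_jp_{n_j}<\infty$. Since $\pi_j\le p_{n_j}$, Lemma 6 gives $\sum_j\alpha_j<\infty$. By (6),
$$\mathrm P\Big(\max_{k\le n_j}|S_k|>\theta Kb_{n_j}\Big)\le\frac{\alpha_j}{(\theta-1)K}.$$
The Borel–Cantelli lemma and (13) give $L\le\theta^3K$. Hence $L\le\Lambda$.

Now let $K>L$ and $\theta>1$, and take any $n_j$ satisfying (8). By (5) and (13), for $n_{j-1}<n\le n_j$ and large $j$,
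$$\frac{e(S_n,\theta^2Kb_n)}{b_n}\le\frac{e(S_{n_j},Kb_{n_j})}{b_n}\le\theta^2\alpha_j.$$
The sum of $1/n$ over this range is at most $2\log\theta$, and $\sum_j\alpha_j<\infty$ by Lemma 7. Hence $\Lambda'\le\theta^2K$, and so $\Lambda'\le L$. ■

Formula (12) involves only expectations of convex functions. The convex comparison (5) therefore becomes a comparison of almost sure behaviour.

**Corollary 1** *Assume* (A), *and let $\mu\in\mathbb R$.*

*(i) Suppose that* (B) *holds and $\Lambda<\infty$. For $\ell\ge1$, let $T_m$ be the partial sums of independent copies of $S_\ell-\ell\mu$. Then $\limsup_m|T_m|/b_{m\ell}\le\Lambda$ almost surely.*

*(ii) If $\limsup|S_n-n\mu|/\sqrt{2n\log\log n}$ is almost surely finite, then $\sigma^2<\infty$, and this upper limit is almost surely at least $\sigma$.*

*(iii) If $1<p<2$ and $(S_n-n\mu)/n^{1/p}$ is almost surely bounded, then $\mathrm E|X_1|^p<\infty$.*

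**Proof:** Let $K'>K>\Lambda$. For large $m$ and $m\ell\le n<(m+1)\ell$ we have $K'b_{m\ell}\ge Kb_n$. So (5) gives
$$e(T_m,K'b_{m\ell})\le e(S_n-n\mu,Kb_n).$$
The series in (12), formed with $T_m$, $b_{m\ell}$ and $K'$, therefore converges. Theorem 2, applied to the independent sequence, proves (i).

For (ii), use (i) with $b_n\sim\sqrt{2n\log\log n}$. By the Hartman–Wintner law and Strassen's converse [25], $\limsup|T_m|/\sqrt{2m\log\log m}$ equals the standard deviation of $S_\ell$, whether finite or infinite. Thus $\mathrm{Var}(S_\ell)/\ell\le\Lambda^2$ for every $\ell$. Letting $\ell\to\infty$ gives $\sigma\le\Lambda$.

For (iii), use (i) with $\ell=1$. The independent variables $(T_m-T_{m-1})/m^{1/p}$ have an upper limit in absolute value bounded by a constant. The second Borel–Cantelli lemma then gives $\mathrm E|X_1|^p<\infty$. ■

We turn to the normalization $\sqrt n$. Here a different argument, based on random signs, needs information along a subsequence only. The use of two independent copies to show that a randomized probability concentrates is a device going back to Hoeffding [13].

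**Theorem 3** *Assume* (A).

*(i) If the sequence is ergodic and $\sigma^2=\infty$, then for every $K>0$,*
$$\limsup_{n\to\infty}\ \sup_{a\in\mathbb R}\ \mathrm P\big(|S_n-a|\le K\sqrt n\big)\le\frac12.$$

*(ii) We have $\sigma^2<\infty$ if and only if, for some constants $a_n$, a subsequence of $(S_n-a_n)/\sqrt n$ is bounded in probability.*

**Proof:** (i) Fix $\ell$ and $M$ such that $v^2=\mathrm{Var}(S_\ell^M)/\ell>0$. Since $\sigma^2=\infty$, the number $v$ can be made arbitrarily large. Indeed, if $\mathrm EX_1^2=\infty$, take $\ell=1$ and $M$ large. Otherwise take first $\ell$ and then $M$ large.

Let $B_j=S^M_{j\ell}-S^M_{(j-1)\ell}-\mathrm ES_\ell^M$ and $m=\lfloor n/\ell\rfloor$. For $\varepsilon\in\{-1,1\}^m$ put $R_\varepsilon=\sum_{j\le m}\varepsilon_jB_j$. Let $a_n$ be arbitrary, and set
$$E_n=\{|S_n-a_n|\le K\sqrt n\},\qquad\rho_n(\varepsilon)=\mathrm P\big(E_n\cap\{R_\varepsilon>K\sqrt n\}\big).$$

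Both $x+\tau_M(x)$ and $x-\tau_M(x)$ are nondecreasing. So, for every $\varepsilon$, the events
$$D_+=\{S_n-a_n+R_\varepsilon>0\},\qquad D_-=\{S_n-a_n-R_\varepsilon>0\}$$
have nondecreasing indicators. Now $\rho_n(\varepsilon)\le\mathrm P(D_+\cap D_-^c)$ and $\rho_n(-\varepsilon)\le\mathrm P(D_-\cap D_+^c)$. Association therefore gives
$$\rho_n(\varepsilon)\,\rho_n(-\varepsilon)\le\mathrm P(D_+)\mathrm P(D_-^c)\,\mathrm P(D_-)\mathrm P(D_+^c)\le\frac1{16}.\tag{14}$$

Now choose $\varepsilon$ uniformly at random, and write $\mathrm E_\varepsilon$ for the average over $\varepsilon$. Let $\gamma$ be the probability that a standard normal variable exceeds $K/v$. We claim that
$$\mathrm E_\varepsilon\big(\rho_n(\varepsilon)-\gamma\,\mathrm P(E_n)\big)^2\longrightarrow0.\tag{15}$$
Let $B_j'$ and $R_\varepsilon'$ be formed from an independent copy of the sequence $X_n$. Writing the square as an expectation over both copies, we bound the left side of (15) by $\mathrm E|\Delta_n|$, where
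$$\Delta_n=\mathrm E_\varepsilon\Big[\big(I_{\{R_\varepsilon>K\sqrt n\}}-\gamma\big)\big(I_{\{R'_\varepsilon>K\sqrt n\}}-\gamma\big)\Big].$$

Given both copies, $n^{-1/2}(R_\varepsilon,R_\varepsilon')$ is a sum of independent centered vectors, uniformly of size $O(n^{-1/2})$. The diagonal entries of its covariance matrix are $n^{-1}\sum_{j\le m}B_j^2$ and $n^{-1}\sum_{j\le m}B_j'^2$. They tend to $v^2$ by Lemma 3. For the off-diagonal entry, we use $0\le\mathrm EB_iB_j\le\mathrm EB_1^2$ and Lemma 3 to get
$$\mathrm E\Big(\frac1n\sum_{j\le m}B_jB_j'\Big)^2=\frac1{n^2}\sum_{i,j\le m}(\mathrm EB_iB_j)^2\le\frac{\mathrm EB_1^2}{n^2}\,\mathrm{Var}(S^M_{m\ell})\longrightarrow0.$$
So the covariance matrix tends in probability to $v^2$ times the identity. Applying Lindeberg's theorem along almost surely convergent subsequences, we get $\Delta_n\to0$ in probability. Since $|\Delta_n|\le1$, this proves (15).

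As $-\varepsilon$ has the same distribution as $\varepsilon$, (15) provides signs for which both $\rho_n(\varepsilon)$ and $\rho_n(-\varepsilon)$ equal $\gamma\,\mathrm P(E_n)+o(1)$. By (14), $\limsup\mathrm P(E_n)\le1/(4\gamma)$. Letting $v\to\infty$, so that $\gamma\to1/2$, proves (i).

(ii) If $\sigma^2<\infty$, then $\mathrm{Var}(S_n)\le n\sigma^2$. Conversely, a subsequence bounded in probability implies ergodicity by Lemma 3, and then (i) excludes $\sigma^2=\infty$. ■

The proofs of Lemma 3 and Theorem 3 do not use the order of the indices. With cubes in place of intervals they apply to stationary associated fields on $\mathbb Z^d$, the original setting of Newman's theorem. We do not know whether the constant $1/2$ in (i) can be lowered.

A slowly varying factor in the normalization allows $\sigma^2$ to be infinite, but it produces no new limit distributions.

**Theorem 4** *Assume* (A), *and* (B) *with $H=1/2$. Suppose that $(S_n-a_n)/b_n$ converges in distribution to $W$. Then $X_1$ is integrable and $W$ is normal, with some variance $v^2\ge0$. Moreover, the processes $(S_{\lfloor nt\rfloor}-\mathrm ES_{\lfloor nt\rfloor})/b_n$ converge in $D[0,1]$ to $v$ times a standard Brownian motion.*

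**Proof:** By Theorem 1, $X_1$ is integrable and $(S_n-\mathrm ES_n)/b_n$ is uniformly integrable. The constants $(\mathrm ES_n-a_n)/b_n$ are then bounded, and they converge to $\mathrm EW$. We may thus assume $\mathrm EX_1=0$ and $a_n=0$.

The random sequences $\big((S_{jn}-S_{(j-1)n})/b_n\big)_{j\ge1}$ are tight in $\mathbb R^{\mathbb N}$. Any limit point $(W_j)$ is stationary and associated. Since $b_{mn}/b_n\to\sqrt m$, the variable $(W_1+\dots+W_m)/\sqrt m$ is distributed as $W$ for every $m$.

Theorem 3, applied to $(W_j)$, shows that $v^2=\mathrm{Var}(W)$ is finite. Then $\mathrm{Var}(W_1+\dots+W_m)=mv^2$, so the nonnegative covariances of the $W_j$ all vanish. The $W_j$ are therefore independent, and $W$ is normal by the classical central limit theorem. Using blocks of length $\lfloor n/m\rfloor$, we also obtain convergence of the finite-dimensional distributions at rational times.

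For tightness, (6) and uniform integrability give, for $\eta>0$,
$$\limsup_{n\to\infty}\ m\,\mathrm P\Big(\max_{k\le\lceil n/m\rceil}|S_k|>2\eta b_n\Big)\le\frac m\eta\,\mathrm E\Big(\frac{|W|}{\sqrt m}-\eta\Big)^+.$$
The right side tends to zero as $m\to\infty$, because $W$ is normal. By stationarity, this gives the required bound on the modulus of continuity. ■

We now return to the empirical process. For each $t$, the sequence $I_{\{X_i\le t\}}$ satisfies (A), and its value of $\sigma^2$ is $\Gamma(t,t)$. We write $\omega_n^2=\int Z_n^2\,dF$ for the Cramér–von Mises statistic.

For fixed $s,t,k$, let $U_{k,n}$ be the centered sum over $i\le n$ of the minimum of $I_{\{X_i\le s\}}$ and $I_{\{X_{i+k}\le t\}}$. Let $V_{k,n}$ be the centered sum of their maximum. Then
$$\widehat F_{k,n}(s,t)-\mathrm P(X_1\le s,X_{k+1}\le t)=\frac{U_{k,n-k}}{n-k}.\tag{16}$$
The variables $U_{k,n}$ and $V_{k,n}$ are nonincreasing in the $X_i$, hence associated. Their sum is the sum of two variables distributed as $\sqrt nZ_n(s)$ and $\sqrt nZ_n(t)$. It follows, using (5) for the second inequality, that
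$$\mathrm{Var}(U_{k,n})\le2n\big(\Gamma(s,s)+\Gamma(t,t)\big),\tag{17}$$
$$e(U_{k,n},x+y)\le e(\sqrt nZ_n(s),x)+e(\sqrt nZ_n(t),y),\qquad x,y\ge0.\tag{18}$$

**Theorem 5** *Assume* (A).

*(i) A subsequence of $Z_n(t)$ is bounded in probability if and only if $\Gamma(t,t)<\infty$. If this holds at $t_1,\dots,t_r$, then $(Z_n(t_1),\dots,Z_n(t_r))$ converges in distribution to a centered Gaussian vector with covariances $\Gamma(t_i,t_j)$.*

*(ii) A subsequence of $\omega_n^2$ is bounded in probability if and only if $\int\Gamma(t,t)\,dF(t)<\infty$.*

*(iii) Suppose that $Z_n(s)$ and $Z_n(t)$ each have a subsequence bounded in probability. If $q_n\to\infty$ and $q_n=O(n^\beta)$ for some $\beta<1/2$, then*
$$\sum_{k=1}^{q_n}\widehat\varphi_{k,n}(s,t)\longrightarrow\sum_{k=1}^\infty\varphi_k(s,t)<\infty\qquad a.s.$$

**Proof:** (i) The equivalence is Theorem 3. Since $\mathrm{Cov}(Z_n(s),Z_n(t))$ increases to $\Gamma(s,t)$, the Cauchy–Schwarz inequality shows that $\Gamma(s,t)$ is finite when $\Gamma(s,s)$ and $\Gamma(t,t)$ are. Newman's theorem applies to every linear combination of the $Z_n(t_i)$ with nonnegative coefficients. Any limit point of the vector has normal marginals, so its Laplace transform is finite and analytic everywhere. This transform agrees with the Gaussian one on the positive orthant, hence everywhere.

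(ii) Sufficiency follows from $\mathrm E\omega_n^2\le\int\Gamma(t,t)\,dF(t)$. Conversely, suppose that a subsequence is bounded in probability. Since $\omega_n^2/n\le1$, we have $\int\mathrm{Var}(F_n(t))\,dF(t)\to0$ along it. By Fatou's lemma and Lemma 3, the sequence $I_{\{X_i\le t\}}$ is ergodic for $F$-almost every $t$.

Fix $M$, and let $v(t)=\min\{\Gamma(t,t),M\}$ and $V=\int v\,dF$. We may assume $V>0$. For $F$-almost every $t$,
$$\liminf_{n\to\infty}\mathrm P\big(4Z_n(t)^2\ge v(t)\big)\ge\frac12.$$
This follows from Theorem 3(i) if $\Gamma(t,t)=\infty$, and from Newman's theorem otherwise. Put
$$\zeta_n=\int v(t)\,I_{\{4Z_n(t)^2\ge v(t)\}}\,dF(t).$$
Then $\zeta_n\le\min\{V,4\omega_n^2\}$, and $\liminf\mathrm E\zeta_n\ge V/2$ by Fatou's lemma. Since $\mathrm E\zeta_n\le V/4+V\,\mathrm P(\zeta_n>V/4)$, we get
$$\liminf_{n\to\infty}\mathrm P(16\,\omega_n^2>V)\ge\frac14.$$
So $V$ is bounded by a constant that does not depend on $M$. Let $M\to\infty$.

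(iii) By (i), the series converges and the right side of (17) is finite. The rest is a standard argument. Take $Q_j=c\,2^{j\beta}$ with $q_n\le Q_j$ for $2^j\le n<2^{j+1}$. For such $n$ and large $j$, (16) gives
$$\sum_{k\le q_n}\big|\widehat F_{k,n}(s,t)-\mathrm P(X_1\le s,X_{k+1}\le t)\big|\le2^{1-j}\sum_{k\le Q_j}\max_{m\le2^{j+1}}|U_{k,m}|.$$
By Lemma 1 and (17), the right side has expectation $O(2^{j(\beta-1/2)})$. This is summable in $j$, so the left side tends to zero almost surely. In the same way $q_n|F_n(s)-F(s)|$ and $q_n|F_n(t)-F(t)|$ tend to zero almost surely. Together these prove the assertion. ■

The last theorem concerns rates for the estimators. Its second part shows how much decrease of the covariances a given rate requires.

**Theorem 6** *Assume* (A).

*(i) Suppose that* (B) *holds and that $n(F_n(u)-F(u))/b_n$ is almost surely bounded for $u=s$ and $u=t$. Let $\Lambda(u)$ be the upper limit of its absolute value, which is constant by Theorem 2. Then, for every fixed $k$, almost surely,*
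$$\limsup_{n\to\infty}\frac n{b_n}\big|\widehat F_{k,n}(s,t)-\mathrm P(X_1\le s,X_{k+1}\le t)\big|=\inf\Big\{K>0:\sum_n\frac{\mathrm P(|U_{k,n}|>Kb_n)}n<\infty\Big\},$$
*and this constant is at most $\Lambda(s)+\Lambda(t)$.*

*(ii) If $0<\beta<1/2$ and $n^\beta(F_n(t)-F(t))$ is bounded in probability, then*
$$\frac1n\sum_{k=1}^n\varphi_k(t,t)=O\big(n^{-\beta/(1-\beta)}\big).\tag{19}$$

**Proof:** (i) By Theorem 2 and (18), the series in (12), formed with $U_{k,n}$, converges for every $K>\Lambda(s)+\Lambda(t)$. The summands of $U_{k,n}$ satisfy (A), so the result follows from Theorem 2 and (16).

(ii) Let $p=1/(1-\beta)\in(1,2)$ and $T_n=n(F_n(t)-F(t))$. By (11), $\mathrm P(|T_n|>x)\le cnx^{-p}$. Since $|T_n|\le n$, integration gives $\mathrm ET_n^2\le cn^{3-p}$. On the other hand, $\mathrm ET_{2n}^2\ge2n\sum_{k\le n}\varphi_k(t,t)$. As $p-1=\beta/(1-\beta)$, this proves (19). ■

## 4 An example

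We use the discrete-time infinite server queue to show that (19) cannot be improved and that $H<1$ is needed in Theorem 2.

Let $g(l)$, $l\ge1$, be positive, nonincreasing and summable. Independently for each $u\in\mathbb Z$ and $l\ge1$, take a Poisson number of copies of the interval $\{u,\dots,u+l-1\}$, with mean $g(l)-g(l+1)$. Let $N_i$ be the number of intervals containing $i$. It is Poisson with mean $\lambda=\sum_lg(l)$. Put $X_i=N_i+\eta_i$, where the $\eta_i$ are uniform on $(0,1)$, independent of each other and of the intervals.

The $X_i$ are nondecreasing functions of independent variables, so (A) holds. They have a density bounded by $1$, and
$$C(k)=\mathrm{Cov}(X_1,X_{k+1})=\sum_{l>k}g(l),\qquad k\ge1,$$
is decreasing. The standing assumptions of [11] are thus satisfied. Since $\{X_i\le1\}=\{N_i=0\}$,
$$F(1)=e^{-\lambda},\qquad\varphi_k(1,1)=e^{-2\lambda}\big(e^{C(k)}-1\big).$$
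Write $T_n=\sum_{i\le n}(N_i-\lambda)$.

First take $g(l)=l^{-p}$ with $1<p<2$. Then $C(k)$ and $\varphi_k(1,1)$ are of exact order $k^{1-p}$. The variable $T_n$ is the centered sum, over all the intervals, of the sizes of their intersections with $\{1,\dots,n\}$. For $1\le y\le n$, the expected number of intersections of size at least $y$ is at most
$$n\,g(y)+\sum_{l>y}g(l)\le c\,n\,y^{-p}.$$
Split $T_n=T_n'+T_n''$ into the centered contributions of the intersections of size at most $x$ and of size greater than $x$. Then $\mathrm{Var}(T_n')\le cnx^{2-p}$ and $\mathrm E|T_n''|\le cnx^{1-p}$. Both $\min(N_i,1)$ and $N_i-\min(N_i,1)$ are nondecreasing in $N_i$. So (5) and the inequality $(|z|-x)^+\le z^2/(4x)$ give
$$e\big(n(F_n(1)-F(1)),\,x\big)\le e(T_n,x)\le c\,n\,x^{1-p}.\tag{20}$$

Taking $x=n^{1/p}$ shows that $n^\beta(F_n(1)-F(1))$ is bounded in probability for $\beta=1-1/p$. Since $p-1=\beta/(1-\beta)$, the order in (19) is attained.

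The almost sure rates can also be identified completely, although the covariances decrease only polynomially. For $b_n$ satisfying (B), almost surely,
$$\limsup_{n\to\infty}\frac n{b_n}\,|F_n(1)-F(1)|=\begin{cases}0&\text{if }\sum_nb_n^{-p}<\infty,\\[2pt] \infty&\text{if }\sum_nb_n^{-p}=\infty.\end{cases}$$
The first case follows from (20) and Theorem 2. In the second, fix $M$. By independence, almost surely an interval of length at least $\lceil Mb_n\rceil$ starts at $n+1$ for infinitely many $n$. Each time, $m(F_m(1)-F(1))$ drops by at least $F(1)Mb_n$ between $m=n$ and $m=n+\lceil Mb_n\rceil\sim n$. The upper limit is therefore at least $F(1)M/2$ for every $M$.

For comparison, a standard Gaussian sequence with correlations $(1+k)^{1-p}$ is associated (Pitt [23]), and its $\varphi_k(1,1)$ are also of exact order $k^{1-p}$. For that sequence $n^{(p-1)/2}(F_n(1)-F(1))$ has a nondegenerate limit (Dehling and Taqqu [6]), and $(p-1)/2<1-1/p$. Thus, for rates $n^{-\beta}$ with $\beta<1/2$, no condition on the order of the covariances can be both necessary and sufficient. At the rate $n^{-1/2}$, Theorem 3 shows that summability is such a condition.

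Finally, take $g(l)=1/(l\log^2(l+1))$, so that $C(k)\sim1/\log k$. Then $\mathrm{Var}(T_n)=o(n^2)$, and $T_n/n\to0$ almost surely by the ergodic theorem. Let $\nu_n$ be the number of intervals containing all of $\{1,\dots,n\}$. It is Poisson with mean $C(n-1)$, and
$$T_n=n\big(\nu_n-C(n-1)\big)+R_n,$$
where $R_n$ is centered, independent of $\nu_n$, and has variance $o(n^2)$. For large $n$,
$$\mathrm P(T_n>n/2)\ge\mathrm P(\nu_n\ge1)\,\mathrm P(R_n>-n/4)\sim\frac1{\log n}.$$
For the sequence $N_i$, with $\mu=\lambda$ and $b_n=n$, the constant (3) is therefore at least $1/2$, while the almost sure limit is $0$. So Theorem 2 does not extend to $H=1$.

## References

[1] Baum, L. E. and Katz, M. (1965). Convergence rates in the law of large numbers. *Trans. Amer. Math. Soc.* 120, 108–123.

[2] Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

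[3] Brown, A., Rosenthal, J. S. and Zhou, Q. (2026). Markov chain CLTs: resolving open problems. arXiv:2609.07819.

[4] Bulinski, A. (2011). On the Newman conjecture. arXiv:1104.4180.

[5] Dabrowski, A. R. (1985). A functional law of the iterated logarithm for associated sequences. *Statist. Probab. Lett.* 3, 209–212.

[6] Dehling, H. and Taqqu, M. S. (1989). The empirical process of some long-range dependent sequences with an application to U-statistics. *Ann. Statist.* 17, 1767–1783.

[7] Demichev, V. (2015). On the invariance principle for empirical processes of associated sequences. arXiv:1509.07602.

[8] Denuit, M., Dhaene, J. and Ribas, C. (2001). Does positive dependence between individual risks increase stop-loss premiums? *Insurance Math. Econom.* 28, 305–308.

[9] Erdős, P. and Rényi, A. (1959). On Cantor's series with convergent $\sum1/q_n$. *Ann. Univ. Sci. Budapest. Eötvös Sect. Math.* 2, 93–109.

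[10] Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. *Ann. Math. Statist.* 38, 1466–1474.

[11] Henriques, C. and Oliveira, P. E. Convergence rates for the estimation of two-dimensional distribution functions under association and estimation of the covariance of the limit empirical process. Preprint.

[12] Herrndorf, N. (1984). An example on the central limit theorem for associated sequences. *Ann. Probab.* 12, 912–917.

[13] Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23, 169–192.

[14] Kesten, H. (1970). The limit points of a normalized random walk. *Ann. Math. Statist.* 41, 1173–1205.

[15] Lewis, T. M. (1998). Limit theorems for partial sums of quasi-associated random variables. In: *Asymptotic Methods in Probability and Statistics*, B. Szyszkowicz, ed., Elsevier, 31–48.

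[16] Louhichi, S. (2000). Weak convergence for empirical processes of associated sequences. *Ann. Inst. H. Poincaré Probab. Statist.* 36, 547–567.

[17] Louhichi, S. (2000). Convergence rates in the strong law for associated random variables. *Probab. Math. Statist.* 20, 203–214.

[18] Morel, B. and Suquet, C. (2000). Hilbertian invariance principles for the empirical process under association. *Pub. IRMA Lille* 51-10.

[19] Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74, 119–128.

[20] Newman, C. M. (1984). Asymptotic independence and limit theorems for positively and negatively dependent random variables. In: *Inequalities in Statistics and Probability*, IMS Lecture Notes Monogr. Ser. 5, 127–140.

[21] Newman, C. M. and Wright, A. L. (1981). An invariance principle for certain dependent sequences. *Ann. Probab.* 9, 671–675.

[22] Newman, C. M. and Wright, A. L. (1982). Associated random variables and martingale inequalities. *Z. Wahrsch. Verw. Gebiete* 59, 361–371.

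[23] Pitt, L. D. (1982). Positively correlated normal variables are associated. *Ann. Probab.* 10, 496–499.

[24] Shao, Q. M. and Yu, H. (1996). Weak convergence for weighted empirical processes of dependent sequences. *Ann. Probab.* 24, 2098–2127.

[25] Strassen, V. (1966). A converse to the law of the iterated logarithm. *Z. Wahrsch. Verw. Gebiete* 4, 265–268.

[26] Yu, H. (1993). A Glivenko–Cantelli lemma and weak convergence for empirical processes of associated sequences. *Probab. Theory Related Fields* 95, 357–370.
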